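# Tight Stability Bounds for Neural Networks with Bounded Cancellation, with Applications to Lower Bounds and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The coreset guarantees of Baykal, Liebenwein, Gilitschenski, Feldman and Rus depend on each neuron's cancellation ratio, which compares the total magnitude of its weighted inputs with the magnitude of their sum. We ask what a bound on this ratio implies about the function that a ReLU network computes. For $L$ layers, $\eta$ neurons, ratios at most $\Delta$ and arbitrary real weights, we show that the output withstands changes to a random fraction of about $1/(\Delta(\Delta+\log\eta)^{L-2})$ of the inputs. The changes may be adversarial within a large subset of the Boolean cube, or random under any product distribution. The bound is tight at every fixed depth: majority on $n$ bits can be computed on 99% of inputs precisely when $\Delta(\Delta+\log\eta)^{L-2}$ reaches order $\sqrt n$. We also obtain a tight tradeoff for parity and a learning guarantee.

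## 1 Introduction

Sampling estimates a sum well when its terms do not cancel. For this reason, the CoreNet algorithm of Baykal et al. (2019a) computes a high-probability bound $\hat\Delta^\ell$ on the cancellation ratios in each layer $\ell$. The number of edges it samples for a neuron in the first hidden layer scales with the square of $\hat\Delta^{2\to}=\prod_\ell\hat\Delta^\ell$. Their Assumption 2, which requires subexponential tails for the ratios, is introduced so that these bounds can be estimated from few data points.

In this work, we ask which functions have a network with little cancellation. If cancellation depended only on the choice of weights, retraining or moderate widening might always make $\hat\Delta^{2\to}$ small. A Lipschitz argument cannot settle this, because the ratios at an input ignore the outgoing weights of inactive neurons. Indeed, sufficiently wide networks with ratios at most 3 compute every Boolean function.

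We show that cancellation is forced by the function, and that width substitutes for it only logarithmically. Our contributions are as follows:

1. A stability theorem in which each hidden layer multiplies the sensitivity to input changes by $O(\Delta+\log\eta)$, with no condition on weights or fan-in.
2. Noise sensitivity and learning bounds that follow from Assumption 2 of Baykal et al. (2019a) alone when the inputs are independent.
3. Matching upper and lower bounds on the tradeoff between cancellation and size for majority and parity.
4. A characterization of $\mathsf{AC}^0$ as the functions computed with constant depth, polynomial size and polylogarithmic cancellation.

## 2 Related Work

Our analysis draws on work in network compression and circuit complexity.

**Coresets and Cancellation.** The cancellation ratio is the classical condition number of a sum (Higham, 2002). Baykal et al. (2019a) use it to propagate sampling error through a network. Later work develops sensitivity-based pruning further (Baykal et al., 2019b; Liebenwein et al., 2020). We know of no earlier lower bound on the ratio in terms of the function computed.

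**Constant-depth Circuits.** The factor $\log\eta$ per layer is familiar from AND/OR circuits (Håstad, 1986; Linial et al., 1993; Boppana, 1997). O'Donnell and Wimmer (2007) and Amano (2009) determined the size such circuits need to approximate majority. The closest result to ours is due to Kumar (2023), who obtains a factor $k+\log\eta$ per layer for Boolean gates that are constant on inputs with at least $k$ ones, or at least $k$ zeros. Neurons with bounded cancellation are not gates of this kind: they transmit real numbers and can compare arbitrarily large weighted counts that differ by a constant factor. For unrestricted ReLU networks, lower bounds run into open problems about threshold circuits (Vardi and Shamir, 2020; Krishnan and Mossel, 2026).

**Top-down Arguments.** Göös et al. (2023) prove depth-four circuit lower bounds by showing that a dense subset of a random subcube shatters a random block of coordinates. We borrow this use of shattering. Korten (2026) extends top-down lower bounds to every depth, with the optimal exponent. For Boolean circuits, our argument belongs to this line of work and gives no new bound.

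In contrast to these results, we control sums of real-valued activations, and we need the ratios to be bounded only on most inputs. The main new step is a pointwise inequality in which the costs of cancellation and width add, rather than multiply.

## 3 Problem Definition

### 3.1 Fully-Connected Neural Networks

An input is a tuple $x=(x_1,\dots,x_n)$. Layer 1 is a real vector $a^1(x)$, each entry of which depends on at most one $x_t$. This covers both raw inputs and one-hot encodings. For $2\le\ell\le L$, let
$$z^\ell=W^\ell a^{\ell-1},\qquad a^\ell=\phi(z^\ell),\qquad \phi(u)=\max\{u,0\}.$$
Biases are weights on an extra activation equal to 1 in each layer. The output $f=z^L$ is a scalar, and the prediction is $\mathbf 1[f>0]$. For several outputs, our results apply to each one. Layer $\ell$ has $\eta^\ell$ neurons, and $\eta=\sum_{\ell=2}^L\eta^\ell$.

We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. The **cancellation ratio** of neuron $i$ in layer $\ell$ is
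$$\Delta_i^\ell(x)=\frac{\sum_j|w^\ell_{ij}a_j^{\ell-1}(x)|}{\big|\sum_jw^\ell_{ij}a_j^{\ell-1}(x)\big|}.$$
Given bounds $\Delta_2,\dots,\Delta_L\ge1$, the set of well-conditioned inputs is
$$G=\{x:\Delta_i^\ell(x)\le\Delta_\ell\text{ for all }\ell,i\}.$$

### 3.2 The Stability Problem

Unless stated otherwise, $x\in\{0,1\}^n$ and $\mu$ is the uniform measure. We write $J\sim p$ for a set containing each element of $[n]$ independently with probability $p$. The subcube $Q(x,J)$ consists of the points that agree with $x$ outside $J$. As in the coreset problem, errors are relative:
$$\operatorname{rel}(u,v)=\min\{1,\ |v-u|/|u|\}.$$
This equals 1 whenever $u$ and $v$ give different predictions.

**Definition 1 (Stability).** For $h:\{0,1\}^n\to\mathbb R$ and $x\in A\subseteq\{0,1\}^n$, let
$$\operatorname{osc}^A_h(x,J)=\max_{y\in A\cap Q(x,J)}\operatorname{rel}(h(x),h(y)).$$
The function $h$ is *$K$-stable on $A$* if $\mathbb E_{J\sim p}\operatorname{osc}^A_h(x,J)\le Kp$ for all $x\in A$ and $p\in[0,1]$.

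Thus an adversary is handed a random set of coordinates and may change them at will, provided the result stays in $A$. Our goal is to bound the oscillation of $f$ on a set that contains almost all of $G$.

## 4 Method

### 4.1 Local Ranks

Consider a sum $z=\sum_jh_j$ of $K$-stable functions on $A$, and let $Z=\sum_j|h_j|$. Changes no larger than a term's current magnitude are easy to control by linearity of expectation. The difficulty comes from terms that are small or zero at $x$ and jump to a large value nearby.

Suppose that such jumps are frequent. We can then combine many of them, and find that $Z$ is larger than $Z(x)$ at almost all nearby points of $A$. The next definition measures this effect.

**Definition 2 (Local Rank).** For $x\in A$, $I\subseteq[n]$ and $K\ge1$, let
$$X(x,I)=\{y\in A\cap Q(x,I):Z(y)\le Z(x)\},\qquad \alpha(x,I)=\frac{|X(x,I)|}{2^{|I|}}.$$
We call $\alpha(x,I)$ the *local rank* of $x$, and define its *rank score* by
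$$H(x)=\mathbb E_{I\sim1/(4K)}\ln\frac1{\alpha(x,I)}.$$

### 4.2 Filtering Inputs

Few points can have a low rank, whatever the function $Z$ is. We therefore go through the layers in order and discard the inputs at which some neuron has a large score. Given $\delta\in(0,1)$, let $\Lambda=\ln(2\eta/\delta)$, $G_1=G$ and $K_1=1$. For $\ell=2,\dots,L$:

1. Let $H_i^\ell$ be the rank score for the terms $h_j=w_{ij}^\ell a_j^{\ell-1}$, with $A=G_{\ell-1}$ and $K=K_{\ell-1}$.
2. Set $G_\ell=\{x\in G_{\ell-1}:H_i^\ell(x)\le2\Lambda\text{ for all }i\}$.
3. Set $K_\ell=65(\Delta_\ell+\Lambda)K_{\ell-1}$.

This procedure is used only in the analysis and leaves the network unchanged.

## 5 Analysis

We bound the oscillation of a single neuron, then of each layer, and finally of the output. All proofs are in the Appendix.

### 5.1 Preliminaries

A set $X\subseteq\{0,1\}^I$ *shatters* $S\subseteq I$ if every pattern in $\{0,1\}^S$ is the restriction of a point of $X$.

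**Lemma 1 (Shattering after Deletions).** Let $X\subseteq\{0,1\}^I$ have density $\alpha>0$. Let $U$ contain each element of $I$ independently with probability $q\le1/4$. Then
$$\mathbb E\min\{|U\setminus S|:X\text{ shatters }S\}\le\tfrac12\ln(1/\alpha).$$

**Lemma 2 (Rank Scores).** For all $A$, $Z$ and $K\ge1$, we have $\mathbb E_x[\mathbf 1_A H]\le1$ and $\mu\{x\in A:H(x)>2\Lambda\}\le2e^{-\Lambda}$.

### 5.2 Stability Bounds

**Lemma 3 (Neuron Stability).** Let $h_1,\dots,h_N$ be $K$-stable on $A$, with $K\ge1$. Let $z=\sum_jh_j$ and $Z=\sum_j|h_j|$. If $x\in A$ satisfies $Z(x)\le\Delta|z(x)|$ with $\Delta\ge1$, then for every $p\in[0,1]$,
$$\mathbb E_{J\sim p}\operatorname{osc}_z^A(x,J)\le\big(65\Delta+32H(x)\big)Kp.$$

The fan-in $N$ does not appear. Width enters only through the union bound in the next lemma.

**Lemma 4 (Layer-wise Stability).** For $2\le\ell\le L$, all entries of $z^\ell$ and $a^\ell$ are $K_\ell$-stable on $G_\ell$, and $\mu(G\setminus G_\ell)\le\frac\delta\eta\sum_{k=2}^\ell\eta^k$.

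**Theorem 5 (Network Stability).** For any network, any bounds $\Delta_2,\dots,\Delta_L\ge1$ and any $\delta\in(0,1)$, let
$$K=97\,\Delta_L\prod_{\ell=2}^{L-1}65\left(\Delta_\ell+\ln\frac{2\eta}\delta\right).$$
There is a set $G'\subseteq G$ with $\mu(G\setminus G')\le\delta$ such that, for every $p\in[0,1]$,
$$\mathbb E_{x\sim\mu,\,J\sim p}\Big[\mathbf 1_{G'}(x)\max_{y\in G'\cap Q(x,J)}\operatorname{rel}(f(x),f(y))\Big]\le Kp.$$

### 5.3 Noise Sensitivity and Learning Bounds

Now let $x_1,\dots,x_n$ be independent with arbitrary distributions. Obtain $y$ by resampling each coordinate of $x$ independently with probability $p$.

**Corollary 6 (Product Distributions).** With $K$ as in Theorem 5,
$$\mathbb E\big[\mathbf 1[x,y\in G]\operatorname{rel}(f(x),f(y))\big]\le Kp+2\delta.$$

Assumption 2 of Baykal et al. (2019a) requires that, for a constant $\lambda>0$, every neuron satisfy
$$\mathbb E\exp\big(s(\Delta_i^\ell-\mathbb E\Delta_i^\ell)\big)\le e^{s^2\lambda^2}\qquad\text{for }|s|\le1/\lambda.\tag{1}$$

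**Corollary 7 (Learning Bounds).** Suppose that (1) holds, and let $g\in\{-1,1\}$ encode the prediction. For $\delta\in(0,1)$, put
$$\bar\Delta_\ell=\max_i\mathbb E\Delta_i^\ell+\ln\frac{e\eta}\delta,\qquad \bar K=\big(97(2+\lambda)\big)^{L-1}\prod_{\ell=2}^L\bar\Delta_\ell.$$
Then $\mathbb P(g(x)\ne g(y))\le\bar Kp+4\delta$. Moreover, $g$ is within squared $L^2$ distance $16\delta$ of a sum of functions that each depend on fewer than $\bar K/\delta$ coordinates. On the uniform cube, $g$ can be learned to error $O(\delta)$ from random examples in time $n^{O(\bar K/\delta)}$.

CoreNet's $\hat\Delta^\ell$ is the empirical counterpart of $\bar\Delta_\ell$: it is the largest sample mean of a ratio, plus a term of order $\log(\eta/\delta)$. Hence the product that governs the sampling of weights also governs the response to changes in the input.

## 6 Results

We now apply Theorem 5 to explicit functions and give matching constructions. A network *approximates* a Boolean function if at least 99% of the inputs both lie in $G$ and receive the correct prediction. Below, $L\ge3$, $c>0$ is an absolute constant, and $C_L$ depends only on $L$.

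**Theorem 8 (Majority).** Let $n$ be odd and $\Delta_2=\dots=\Delta_L=\Delta$.

(a) If a network with at most $\eta$ neurons approximates majority, then
$$\Delta(\Delta+\ln\eta)^{L-2}\ge c^L\sqrt n.$$

(b) Such a network exists, with $a^1(x)=x$, whenever $\Delta\ge10$, $\eta\ge L-1$ and
$$\Delta(\Delta+\ln\eta)^{L-2}\ge C_L\sqrt n.$$

Part (a) uses only the conclusion of Theorem 5 with $\delta=0.01$. So for equal bounds $\Delta_\ell$, that theorem is tight jointly in $\Delta$ and $\eta$, up to a factor depending on $L$. The next result shows that the hidden-layer factors are also necessary in Corollary 6.

**Theorem 9 (Parity).** Let $\Delta_2=\dots=\Delta_{L-1}=\Delta\ge3$ and $\Delta_L=3$.

(a) If a network with at most $\eta$ neurons approximates parity, then $(\Delta+\ln\eta)^{L-2}\ge c^Ln$.

(b) Such a network exists, with $a^1(x)=(x,\mathbf 1-x)$, whenever $\eta\ge C_Ln$ and $(\Delta+\ln\eta)^{L-2}\ge C_Ln$.

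For example, at fixed depth and polynomial size, the least possible cancellation for majority is $\Theta(n^{1/(2L-2)})$. At constant cancellation, the least possible size is $\exp(\Theta(n^{1/(2L-4)}))$.

**Proposition 10 (Polylogarithmic Cancellation).** A family of Boolean functions is in non-uniform $\mathsf{AC}^0$ if and only if it is the prediction of networks with $a^1(x)=x$, constant depth, polynomial size, and cancellation ratios $(\log n)^{O(1)}$ at every input.

**Discussion.** The proofs give $K=\Omega(\sqrt n)$ for majority and $K=\Omega(n)$ for parity, even when the bounds $\Delta_\ell$ differ. CoreNet's estimates satisfy $\hat\Delta^\ell=\Omega(\log(2\eta))$ by construction. Suppose that a network of fixed depth approximates majority with $\Delta_\ell=\hat\Delta^\ell$. Then $\hat\Delta^{2\to}=\Omega(\sqrt n)$, so CoreNet prescribes $\Omega(n/\varepsilon^2)$ samples per neuron in the first hidden layer to reach accuracy $\varepsilon$. For parity it prescribes $\Omega(n^2/\varepsilon^2)$. No choice of weights or widths avoids this.

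## 7 Conclusion

We showed that bounded cancellation restricts the function a ReLU network can compute, and determined its tradeoff with size at every fixed depth. Two limitations remain. Like the assumption that motivated it, our hypothesis concerns all neurons at once, so a single pre-activation near zero can exclude an input from $G$. We also do not obtain the exponentially small correlation bounds known for Boolean circuits.

## A Proofs for Section 5

### A.1 Proof of Lemma 1

Pajor's lemma (1985) states that $X$ shatters at least $|X|$ sets. So the family $\mathcal F$ of shattered sets satisfies $|\mathcal F|\ge\alpha2^{|I|}$.

We couple $U$ to a uniform member $S$ of $\mathcal F$, in the manner of Marton (1986). Order $I$, and draw independent uniform variables $\xi_t\in[0,1]$. Let $s_t$ be the conditional probability that $t\in S$ given the earlier decisions. Put $t$ in $S$ if $\xi_t\le s_t$, and in $U$ if $\xi_t\le q$.

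We have $(q-s)_+\le(1/4-s)_+\le(1/2-s)^2$. Pinsker's inequality and the chain rule for relative entropy now give
$$\mathbb E|U\setminus S|=\sum_t\mathbb E(q-s_t)_+\le\frac12\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(s_t)\,\|\,\mathrm{Ber}(\tfrac12)\big)=\frac12\ln\frac{2^{|I|}}{|\mathcal F|}\le\frac12\ln\frac1\alpha.\qquad\square$$

### A.2 Proof of Lemma 2

Fix $I$ and a subcube $Q$ with free coordinates $I$. Consider the points $x\in A\cap Q$ with $\alpha(x,I)\le u$. If there are any, let $x^*$ be one with the largest value of $Z$. They all lie in $X(x^*,I)$, so there are at most $u|Q|$ of them. Summing over $Q$ gives
$$\mu\{x\in A:\alpha(x,I)\le u\}\le u.$$
Integrating this bound yields $\mathbb E_x[\mathbf 1_A\ln(1/\alpha)]\le1$ and $\mathbb E_x[\mathbf 1_A\alpha^{-1/2}]\le2$.

Averaging the first inequality over $I$ proves the first claim. By Jensen's inequality, $e^{H(x)/2}\le\mathbb E_I\,\alpha(x,I)^{-1/2}$. Hence $\mathbb E_x[\mathbf 1_Ae^{H/2}]\le2$, and Markov's inequality proves the second claim. $\square$

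### A.3 Proof of Lemma 3

Write $\operatorname{osc}_j=\operatorname{osc}^A_{h_j}$ and $\pi=1/(4K)$. The claim is trivial for $p=0$, and its right side exceeds 1 for $p>\pi/4$. Assume therefore that $0<p\le\pi/4$.

**Separating the jumps.** Say that $j$ *jumps at $y$* if $|h_j(y)-h_j(x)|>|h_j(x)|$, and define
$$\beta(J)=\max_{y\in A\cap Q(x,J)}\ \sum_{j\text{ jumps at }y}|h_j(y)|,\qquad b(J)=\min\Big\{1,\frac{\Delta\beta(J)}{Z(x)}\Big\}.$$
Let $y\in A\cap Q(x,J)$. If $j$ does not jump at $y$, then $|h_j(y)-h_j(x)|\le|h_j(x)|\operatorname{osc}_j(x,J)$. If it jumps, then $\operatorname{osc}_j(x,J)=1$ and $|h_j(y)-h_j(x)|\le|h_j(x)|+|h_j(y)|$. Summing over $j$,
$$|z(y)-z(x)|\le\sum_j|h_j(x)|\operatorname{osc}_j(x,J)+\beta(J).$$
Since $|z(x)|\ge Z(x)/\Delta$ and each $h_j$ is $K$-stable,
$$\mathbb E\operatorname{osc}^A_z(x,J)\le\Delta Kp+\mathbb E\,b(J).\tag2$$
Under our conventions, this also holds when $Z(x)=0$.

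**Drawing many blocks.** Let $r=\lfloor\pi/(4p)\rfloor\ge1$, so that $r\ge1/(32Kp)$. Draw independent sets $J_1,\dots,J_r\sim p$. Their union $U$ has rate at most $rp\le\pi/4$. Draw one more independent set $J_0$, at the rate for which $I=J_0\cup U\sim\pi$. Conditioned on $I$, the set $U$ contains each element of $I$ independently, with a common probability at most $1/4$.

For $s\in[r]$, let
$$I_s=\bigcup_{0\le t\le r,\ t\ne s}J_t,\qquad P_s=J_s\setminus I_s.$$
The sets $P_s$ are disjoint subsets of $U$, and $I=P_s\cup I_s$. Also, $I_s$ is independent of $J_s$ and has rate at most $\pi$.

Choose a maximizer $y_s$ for $\beta_s=\beta(J_s)$ as a function of $J_s$ alone. Let $F_s$ be the set of indices that jump at $y_s$, and define
$$\theta_{sj}=\big(1-\operatorname{osc}_j(y_s,I_s)-\operatorname{osc}_j(x,I_s)\big)_+,\qquad\theta_s=\frac1{\beta_s}\sum_{j\in F_s}\theta_{sj}|h_j(y_s)|.$$
If $\beta_s=0$, set $\theta_s=1$ instead. In both cases $\theta_s\in[0,1]$. Stability at the two points $x,y_s\in A$ gives $\mathbb E[\theta_{sj}\mid J_s]\ge1-2K\pi=1/2$. Therefore
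$$\mathbb E[\theta_s\,b(J_s)]\ge\tfrac12\,\mathbb E\,b(J).\tag3$$

**Realizing the jumps at one point.** Identify $Q(x,I)$ with $\{0,1\}^I$. Among the sets $S$ shattered by $X(x,I)$, take one that minimizes $D=|U\setminus S|$. Lemma 1, applied conditionally on $I$, gives
$$\mathbb E D\le H(x)/2.\tag4$$
Let $M=\{s\in[r]:P_s\subseteq S\}$. Because the $P_s$ are disjoint, at most $D$ indices lie outside $M$.

By shattering, some $x'\in X(x,I)$ agrees with $y_s$ on $P_s$ for all $s\in M$ simultaneously. Both $x'$ and $y_s$ agree with $x$ outside $I$, so $x'\in A\cap Q(y_s,I_s)$. It follows that
$$|h_j(x')|\ge\theta_{sj}|h_j(y_s)|\qquad\text{for all }s\in M\text{ and all }j.$$
Next, suppose that $j\in F_s\cap F_t$ with $s\ne t$. Then $y_t\in A\cap Q(x,I_s)$ shows that $\operatorname{osc}_j(x,I_s)=1$, so $\theta_{sj}=0$. Each $j$ thus contributes at most one nonzero term to the following double sum, and we obtain
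$$\sum_{s\in M}\theta_s\beta_s=\sum_{s\in M}\sum_{j\in F_s}\theta_{sj}|h_j(y_s)|\le Z(x')\le Z(x).\tag5$$

**Combining the estimates.** By (5), $\sum_{s\in M}\theta_sb(J_s)\le\Delta$. (If $Z(x)=0$, then (5) forces every term of this sum to vanish.) Each $s\notin M$ contributes at most 1, so
$$\sum_{s=1}^r\theta_sb(J_s)\le\Delta+D.$$
Taking expectations and using (3) and (4),
$$\mathbb E\,b(J)\le\frac{2\Delta+H(x)}r\le32Kp\,\big(2\Delta+H(x)\big).$$
Substituting this into (2) proves the lemma. $\square$

### A.4 Proofs of Lemma 4 and Theorem 5

Stability is preserved by scalar multiplication and by shrinking $A$. It is also preserved by ReLU, because
$$\operatorname{rel}(\phi(u),\phi(v))\le\operatorname{rel}(u,v).$$
Indeed, the two sides are equal if $u,v>0$, the left side is 0 if $u,v\le0$, and the right side is 1 otherwise. A function of at most one bit is 1-stable, which covers the input layer and the bias activations.

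Suppose that the entries of $a^{\ell-1}$ are $K_{\ell-1}$-stable on $G_{\ell-1}$. For $x\in G_\ell$, Lemma 3 bounds the expected oscillation of $z_i^\ell$ by
$$(65\Delta_\ell+64\Lambda)K_{\ell-1}p\le K_\ell p.$$
So $z_i^\ell$ and $a_i^\ell$ are $K_\ell$-stable on $G_\ell$. By Lemma 2, each neuron removes a set of measure at most $2e^{-\Lambda}=\delta/\eta$. Lemma 4 follows by induction.

For Theorem 5, take $G'=G_{L-1}$ and apply Lemma 3 to the output neuron. Averaging over $x$ and using $\mathbb E[\mathbf 1_{G'}H]\le1$ gives the bound
$$(65\Delta_L+32)K_{L-1}p\le Kp.\qquad\square$$

### A.5 Proofs of Corollaries 6 and 7

We use a standard reduction to the cube (cf. Blais et al., 2010). Draw independent inputs $x^0,x^1$. For $\omega\in\{0,1\}^n$, let $x^\omega$ have coordinates $x_t^{\omega_t}$. Take $\omega$ uniform, and obtain $\omega'$ by flipping the bits in $J\sim p$. Then $(x^\omega,x^{\omega'})$ has the law of $(x,y)$.

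For fixed $x^0,x^1$, each entry of $a^1(x^\omega)$ depends on at most one bit of $\omega$, so Theorem 5 applies. Each of $\omega,\omega'$ lies in the discarded set with probability at most $\delta$. This proves Corollary 6.

For Corollary 7, take $\Delta_\ell=(1+\lambda)\bar\Delta_\ell$. Markov's inequality and (1) with $s=1/\lambda$ give
$$\mathbb P\big(\Delta_i^\ell>\mathbb E\Delta_i^\ell+\lambda\ln(e\eta/\delta)\big)\le\delta/\eta.$$
Thus $\mathbb P(G)\ge1-\delta$. Since $\Lambda\le\bar\Delta_\ell$, we also have $K\le\bar K$. Corollary 6 now gives the first claim.

The orthogonal decomposition $g=\sum_{S\subseteq[n]}g_S$, in which $g_S$ depends only on the coordinates in $S$, satisfies (O'Donnell, 2014, Chapter 8)
$$\mathbb P(g(x)\ne g(y))=\tfrac12\sum_S\big(1-(1-p)^{|S|}\big)\|g_S\|_2^2.$$
For $p=\delta/\bar K$, this implies
$$\sum_{|S|\ge1/p}\|g_S\|_2^2\le\frac{10\delta}{1-1/e}\le16\delta.$$
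Finally, the algorithm of Linial et al. (1993) learns any Boolean function with Fourier weight at most $\epsilon$ above degree $k$ to error $O(\epsilon)$, in time $\operatorname{poly}(n^k,1/\epsilon)$. $\square$

## B Proofs for Section 6

Let $m=L-2$ be the number of hidden layers, and let $|x|$ be the number of ones in $x$. If $u$ is a sum of Boolean activations, the neuron $\phi(1-2u)$ computes their NOR. Its cancellation ratio is $(1+2u)/|1-2u|\le3$.

### B.1 Proofs of Theorems 8(a) and 9(a)

Apply Theorem 5 with $\delta=0.01$, and let $A$ be the set of correctly predicted points of $G'$. Then $\mu(A)\ge0.98$.

**Majority.** Let $p=n^{-1/2}$, and obtain $y$ from a uniform $x$ by setting the bits in $J\sim p$ to 1. The bits of $y$ are independent with mean $(1+p)/2$. The density of $y$ with respect to $\mu$ has second moment $(1+p^2)^n\le e$. By Cauchy–Schwarz,
$$\mathbb P(y\notin A)\le\sqrt{0.02e}<0.24.$$
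By the central limit theorem, the probability that $y$ has majority 1 tends to $\Phi(1)>0.84$. So for large $n$, the majorities of $x$ and $y$ differ with probability at least $0.33$. When they differ and $x,y\in A$, the oscillation equals 1. Hence
$$Kp\ge0.33-0.24-0.02,\qquad\text{that is,}\qquad K\ge0.07\sqrt n.$$

**Parity.** Let $p=1/(2n)$, and obtain $y$ by flipping the bits in $J$. Then $y$ is uniform, and $|J|$ is odd with probability $\frac12(1-(1-1/n)^n)>0.31$. Hence $Kp\ge0.31-0.04$, and $K\ge n/2$.

Both statements follow, since $\Delta+\ln(200\eta)\le7(\Delta+\ln\eta)$. Bounded values of $n$ are absorbed in $c$. $\square$

### B.2 Proof of Theorem 8(b)

Let $\gamma=2|x|/n-1$. By Chebyshev's inequality and the bound $O(n^{-1/2})$ on binomial probabilities, there is an absolute constant $B\ge1$ such that, for every odd $n$, at least 99.5% of inputs satisfy
$$\frac1{B\sqrt n}\le|\gamma|\le\frac B{\sqrt n}.\tag6$$
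We consider only these inputs, and take $C_L$ sufficiently large.

**Case $\Delta>\ln\eta$.** Let $\rho=\Delta/(5B^2)$. The hypothesis gives $\rho^{L-1}\ge\sqrt n$, so $\rho\ge1$. Put $\tau_\ell=2B\rho^{L-\ell}/\sqrt n$, and use one neuron per layer:
$$z^2=\frac2n\sum_tx_t+(\tau_2-1),\qquad z^\ell=a^{\ell-1}+(\tau_\ell-\tau_{\ell-1})\quad(2<\ell<L),\qquad f=a^{L-1}-\tau_{L-1}.$$
By (6), each hidden neuron has value $\gamma+\tau_\ell\in[\tau_\ell/2,3\tau_\ell/2]$, and $f=\gamma$.

The first neuron has ratio at most $2+6/\tau_2\le5\rho$. Each later hidden neuron has ratio at most $5\tau_{\ell-1}/\tau_\ell=5\rho$. The output has ratio at most $\frac52\tau_{L-1}B\sqrt n=\Delta$.

**Case $\Delta\le\ln\eta$.** We use the amplification method of Ajtai and Ben-Or (1984), O'Donnell and Wimmer (2007) and Amano (2009), followed by one averaging neuron. Let $k=\lfloor\ln\eta/(10m)\rfloor$. The hypothesis makes $\eta$ as large as we need in terms of $L$, and gives
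$$k\ge2,\qquad\Delta(k/2)^m\ge5B\sqrt n.$$

A level-0 formula is a uniformly random input bit. A level-$(t+1)$ formula is the NOR of $M_t$ independent level-$t$ formulas. For fixed $x$, the acceptance probabilities are
$$q_0=(1+\gamma)/2,\qquad q_{t+1}=(1-q_t)^{M_t}.$$
Let $\bar q_t$ be the value of this recursion at $\gamma=0$, and choose $M_t=\lceil k/\bar q_t\rceil$. By induction, $k\le M_t\bar q_t\le2k$ and $e^{-4k}\le\bar q_t\le1/2$. In particular, $M_t\le e^{5k}$.

Put $\gamma_t=q_t/\bar q_t-1$, so that $\gamma_0=\gamma$ and
$$1+\gamma_{t+1}=\Big(1-\frac{\bar q_t}{1-\bar q_t}\gamma_t\Big)^{M_t}.$$
If $\gamma_t<0$, Bernoulli's inequality gives $\gamma_{t+1}\ge k|\gamma_t|$. If $\gamma_t>0$, then $\gamma_{t+1}\le e^{-k\gamma_t}-1\le-\frac12\min\{k\gamma_t,1\}$. Hence $(-1)^m\gamma_m$ has the sign of $\gamma$, and
$$|\gamma_m|\ge\min\{(k/2)^m|\gamma|,\ 1/2\}\ge5/\Delta.$$

Let $\hat q$ be the average of $R=\lceil200\Delta^2e^{4k}\rceil$ independent level-$m$ formulas, and set $f=(-1)^m(\hat q-\bar q_m)$. For $\hat\gamma=\hat q/\bar q_m-1$, Chebyshev's inequality gives
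$$\mathbb P\big(|\hat\gamma-\gamma_m|>|\gamma_m|/2\big)\le\frac{4(1+|\gamma_m|)}{R\,\bar q_m\gamma_m^2}\le\frac{\Delta^2e^{4k}}R\le0.005.$$
Outside this event, the prediction is correct and the output ratio is
$$\frac{2+\hat\gamma}{|\hat\gamma|}\le1+\frac4{|\gamma_m|}\le\Delta.$$
By averaging, some choice of formulas succeeds on at least 99% of inputs. The number of neurons is at most
$$1+mRe^{5k(m-1)}\le202\,m(\ln\eta)^2\sqrt\eta\le\eta.\qquad\square$$

### B.3 Proof of Theorem 9(b)

**Case $\Delta\le\ln\eta$.** We use the standard parity tree, of depth $m$ and fan-in at most $k=\lceil n^{1/m}\rceil$. For each internal node and each pattern of its children's parities, create one neuron that indicates this pattern.

The indicator that a child disagrees with the pattern is a sum of activations from the preceding layer. So the required neuron is a NOR. The output adds the root's odd patterns and subtracts its even patterns, and has ratio 1. The network has at most $1+mn2^k$ neurons. This is at most $\eta$, because $\ln\eta\ge\frac12(C_Ln)^{1/m}$.

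**Case $\Delta>\ln\eta$.** We extract one digit of the input sum per layer, as in the bit extraction of Bartlett et al. (1998). Let
$$k=\lceil(2n+2)^{1/m}\rceil,\qquad N_t=k^{m-t},\qquad s=|x|+b+\tfrac12,$$
where $b\in\{0,\dots,N_1-1\}$ is a shift. Then $0<s<k^m$.

For uniform $b$ and $1\le t\le m$, the residue $s\bmod N_t$ is uniform on $\{\frac12,\frac32,\dots,N_t-\frac12\}$. So $\operatorname{dist}(s,N_t\mathbb Z)<\zeta N_t$ has probability at most $4\zeta$, for any $\zeta>0$. We can therefore fix $b$ so that at least 99% of inputs satisfy
$$\operatorname{dist}(s,N_t\mathbb Z)\ge\frac{N_t}{400m}\qquad(1\le t\le m).\tag7$$

Let $d_1,\dots,d_m$ be the base-$k$ digits of $\lfloor s\rfloor$, most significant first, and let $r_t=s\bmod N_t$. Hidden layer $t$ will contain the neurons
$$u_{\sigma,j}=\mathbf 1[\sigma=d_1\cdots d_{t-1}]\ \phi(r_{t-1}-jN_t),\qquad\sigma\in\{0,\dots,k-1\}^{t-1},\quad0\le j\le k.$$
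For $t=1$, these are $\phi(s-jN_1)$. Their terms have total magnitude at most $2kN_1$, so (7) bounds their ratios by $800mk$. For the next layer, with $j<k$, set
$$u_{\sigma j,\,j'}=\phi\big(u_{\sigma,j}-j'N_{t+1}-4k^mu_{\sigma,j+1}\big).$$
We check the value and the ratio in three cases.

- If $u_{\sigma,j+1}>0$, it is at least $1/2$. The negative terms then total at least twice the positive term, so the value is 0 and the ratio is at most 3.
- If $u_{\sigma,j}=0$, there is no positive term. The value is 0 and the ratio is at most 1.
- The remaining case occurs exactly when $\sigma j=d_1\cdots d_t$. The pre-activation is $r_t-j'N_{t+1}$, and its terms have total magnitude at most $2kN_{t+1}$. By (7), the ratio is at most $800mk$.

The output is $\sum_\sigma\sum_{j<k}\pm10^ju_{\sigma,j}$, taken over the last hidden layer. A term has a plus sign when the integer with digits $\sigma j$, minus $b$, is odd.

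The term with $\sigma j=d_1\cdots d_m$ has the correct sign and magnitude $10^{d_m}/2$. Relative to it, the other terms have total magnitude at most $\sum_{i\ge1}(2i+1)10^{-i}<1/2$. So the prediction is correct and the output ratio is at most 3.

The network has at most $2mk^m+1=O_L(n)$ neurons. Finally, $800mk\le\Delta$, because $\Delta\ge\frac12(C_Ln)^{1/m}$. $\square$

### B.4 Proof of Proposition 10

An $\mathsf{AC}^0$ circuit can be written with NOR gates and arranged in layers by copying values forward. This gives a network with ratios at most 3.

For the converse, we use approximate counting. For each fixed $a$, the number of ones among polynomially many bits can be estimated in $\mathsf{AC}^0$ to within a factor $1\pm(\log n)^{-a}$ (Ajtai and Ben-Or, 1984; Ajtai, 1993). We compute the indicators $\mathbf 1[z_i^\ell>0]$ one layer at a time.

Expand a pre-activation as $z=\sum_Pw_P\chi_P(x)$. Here $P$ ranges over the $N=\operatorname{poly}(n)$ paths of nonzero weight that lead to the neuron from an input or a bias, and $w_P$ is the product of the weights along $P$. The bit $\chi_P$ is the AND of the starting value and the indicators of the intermediate neurons, so it is already available.

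Let $\Gamma=\prod_\ell\Delta_\ell=(\log n)^{O(1)}$. Induction on the layer gives
$$T:=\sum_P|w_P|\chi_P(x)\le\Gamma|z|.$$
If every $\chi_P$ vanishes, then $z=0$. Otherwise, a constant-depth circuit finds the first path with $\chi_P=1$ in a fixed order of decreasing $|w_P|$.

For each candidate first path, of absolute weight $w^*$, put $\nu=4N\Gamma/w^*$. For this path and every later path $P$, make $\lfloor\nu|w_P|\rfloor\le4N\Gamma$ copies of the wire $\chi_P$. Let $C^+$ and $C^-$ count the ones among the copies of positive and negative paths, respectively.

For the correct candidate, we have $\nu T\ge4N\Gamma$, $C^++C^-\le\nu T$ and $|C^+-C^--\nu z|\le N$. Hence $C^+-C^-$ has the sign of $z$, and
$$|C^+-C^-|\ge\frac{\nu T}\Gamma-N\ge\frac{C^++C^-}{2\Gamma}.$$
Approximate counting with relative error $1/(4\Gamma)$ therefore determines this sign. Each layer costs constant depth and polynomial size, which completes the proof. $\square$
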